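# Graph Connectivity and the Long Time Tail of Adiabatic Friction in Finite Unitary-Class Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The friction exerted by a fast quantum system on a slow one is measured by the finite time integral $I(t)$ of the force correlation function. It is studied here for complex Hermitian random Hamiltonians whose couplings lie on the edges of a connected graph. The size $N$ is fixed, the matrix elements have a Schwartz density, the force is an independent GUE matrix, and all initial states have equal weight. For the complete graph $I(t)$ obeys a Huygens principle and decays faster than any power. For every other graph this fails: with Gaussian disorder added to almost any fixed Hamiltonian on the graph, the decay is no faster than $t^{-2\kappa}$, where $\kappa$ is the vertex connectivity. Under a combinatorial condition on the graph, and for every strictly positive density, we prove that $I(t)\sim c\,t^{-2\kappa}(\ln t)^d$ with $c>0$, where $d$ is determined by nested minimum separators. For band matrices of half-width $b\le N-2$ the tail is $t^{-2b}(\ln t)^{N-b-2}$, and its coefficient is calculated for standard Gaussian elements. For a sufficiently large periodic lattice in $\nu\ge2$ dimensions it is $t^{-4\nu}\ln t$.

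## 1 Introduction

A slow particle coupled to a fast chaotic system feels a friction force in the first correction to the adiabatic approximation [1, 2]. On the time scale $t$ this force is governed by the integral $I(t)$, from $0$ to $t$, of the force correlation function. Auslaender and Fishman [3] calculated $I(t)$ in random matrix theory. It decays like $1/t$ for the Gaussian orthogonal ensemble (GOE). For the Gaussian unitary ensemble (GUE) it is switched off: it vanishes beyond the Heisenberg time for infinite matrices, and it has a Gaussian tail in the two-level approximation. They traced the difference to the analyticity of the spacing distribution and asked for a more physical explanation.

In the GUE every basis state is coupled to every other one. Realistic Hamiltonians are banded [4] or local. The question studied in this paper is which couplings are needed for the friction to switch off, and what replaces the switch-off when some of them are missing.

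The closest earlier results known to us are those of Molinari and Sokolov [5] and of Grammaticos, Ramani and Caurier [6], who found logarithmic corrections to level repulsion in tridiagonal and small band matrices. Our tridiagonal formula is a time domain counterpart of such logarithms. For wider bands the tail comes from a singularity of higher order than the quadratic repulsion term, so it cannot be read from the leading small spacing law. The correlations of a full GUE matrix plus a fixed matrix are known exactly [7]. For band matrices with $N\to\infty$, local statistics have been determined in the Poisson regime [8] and in the GUE regime [9], and form factors of banded and sparse matrices have been studied numerically [10, 11]. These works do not determine the limit $t\to\infty$ at fixed size for an incomplete graph.

We find that, for Gaussian disorder added to a generic Hamiltonian, all couplings are needed. The switch-off is an instance of Huygens' principle, and a single missing edge destroys it. For a class of graphs that includes band matrices and large periodic lattices, the remaining tail is positive and its exponent is twice the number of sites that must be removed to disconnect the system.

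In Section 2 the model is defined, the results are stated, and complete and incomplete graphs are compared by means of an exact representation. The precise tail is derived in Section 3 and applied to band matrices and lattices in Section 4. The results are discussed in Section 5.

## 2 Random matrix models on a graph

### 2.1 The model and the results

Let $G$ be a connected graph on $V=\{1,\dots,N\}$, $N\ge2$. Let $L$ be the real vector space of complex Hermitian matrices with $H_{ij}=0$ whenever $i\neq j$ are not adjacent. We use the inner product $\operatorname{Tr}HH'$ and write $P$ for the orthogonal projection of Hermitian matrices onto $L$. The Hamiltonian $H$ has a Schwartz probability density $\rho$ on $L$, and its eigenvalues are $E_n$.

The slow coordinate $X$ enters through $H+XW$, where $W$ is an independent GUE matrix with $\langle|W_{ij}|^2\rangle=1$. With $\hbar=1$, the correlation function in the state $n$ at $X=0$ is $\sum_{m\ne n}|W_{nm}|^2\cos t(E_n-E_m)$. Integrating over time, averaging and summing over $n$ gives

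$$I(t)=\Big\langle\sum_{n\ne m}\frac{\sin t(E_n-E_m)}{E_n-E_m}\Big\rangle .\tag{1}$$

The form factor is $K(t)=\langle|\operatorname{Tr}e^{\mathrm itH}|^2\rangle=N+I'(t)$.

For a nonempty $A\subset V$, let $\partial A$ be the set of vertices outside $A$ with a neighbor in $A$. Put $\bar A=A\cup\partial A$, and let $c(A)$ be the number of connected components of $A$. The vertex connectivity of an incomplete graph is

$$\kappa=\min\{|\partial A|:\ A\ne\emptyset,\ \bar A\ne V\}.$$

A connected set attaining this minimum will be called a *fragment*. Let $d+1$ be the largest number of fragments in a strictly increasing chain $A^0\subset\dots\subset A^d$.

For $q\notin\bar A$, let $c_q(A)$ be the number of components of $G-A-q$ that meet $\partial A$, and define

$$\eta(A)=|\partial A|-c(A)+1,\qquad \omega_q(A)=\eta(A)+\max\{\eta(A),c_q(A)\}.\tag{2}$$

For connected $A$ one has $\omega_q(A)=2|\partial A|$. We call an incomplete graph *tame* if $\omega_q(A)>2\kappa$ for all disconnected $A$ and all $q\notin\bar A$. In a tame graph, therefore, $\omega_q=2\kappa$ on fragments and $\omega_q\geq2\kappa+1$ otherwise.

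The following statements are proved below. In all of them $G$ is fixed and $t\to\infty$.

**(A)** *If $G$ is complete, then $I(t)=O(t^{-k})$ for every $k$. If in addition $\langle e^{\mathrm i\operatorname{Tr}H\xi}\rangle=0$ for $\|\xi\|\ge\xi_0$, then $I(t)=0$ for $t\ge\xi_0/\sqrt2$.*

**(B)** *Let $G$ be incomplete, and let $H$ be a fixed $H_0\in L$ plus a nondegenerate centered Gaussian element of $L$. There are a rational $\gamma\le2\kappa$, an integer $j\ge0$, and a real analytic function $a$ on $L$, nonzero almost everywhere, such that $I(t)=(a(H_0)+o(1))\,t^{-\gamma}(\ln t)^j$.*

**(C)** *If $G$ is tame and $\rho>0$ everywhere, there is a constant $c_\rho>0$ such that*

$$I(t)\sim c_\rho\,\frac{(\ln t)^d}{t^{2\kappa}},\qquad N-K(t)\sim 2\kappa\,c_\rho\,\frac{(\ln t)^d}{t^{2\kappa+1}} .\tag{3}$$

### 2.2 An exact representation and Huygens' principle

For $N=2$ write $H=h_0+\mathbf h\cdot\boldsymbol\sigma$. The sum in (1) is then

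$$\frac{\sin 2t|\mathbf h|}{|\mathbf h|}=2t\int_{S^2}e^{2\mathrm it\,\mathbf n\cdot\mathbf h}\,d\mathbf n ,\tag{4}$$

with $d\mathbf n$ normalized. Thus $I(t)$ is the value, at the origin and at time $2t$, of a wave with zero initial displacement whose initial velocity is the characteristic function of $\mathbf h$. Equation (4) is Kirchhoff's formula, which samples the initial data only on a sphere. For real symmetric matrices $\mathbf h$ has two components, and waves in two dimensions leave a wake that decays like $1/t$. The relation between Huygens' principle and even root multiplicities is classical for symmetric spaces [12].

To extend (4) to all $N$ we use the Harish-Chandra–Itzykson–Zuber formula [13]. For $\Theta=\operatorname{diag}(t_1,\dots,t_N)$ and $\Delta(E)=\prod_{j<k}(E_j-E_k)$ it states that

$$\int_{U(N)}e^{\mathrm i\operatorname{Tr}\Theta U^*HU}dU=\frac{\prod_{k<N}k!}{\mathrm i^{N(N-1)/2}}\,\frac{\det(e^{\mathrm it_jE_k})}{\Delta(t)\Delta(E)} .$$

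Let $u,v$ be the first two columns of $U$, and put $a_1=u^*Hu$, $a_2=v^*Hv$. Letting $t_3,\dots,t_N\to0$ and expanding in the first two rows gives

$$\sum_{n\ne m}\frac{e^{\mathrm i(t_1E_n+t_2E_m)}}{(E_n-E_m)\Pi_{nm}}
=\frac{\mathrm i^{2N-3}(t_1-t_2)(t_1t_2)^{N-2}}{(N-1)!\,(N-2)!}\int e^{\mathrm i(t_1a_1+t_2a_2)}dU,\tag{5}$$

where $\Pi_{nm}=\prod_{l\ne n,m}(E_n-E_l)(E_m-E_l)$.

Let $\chi(z)=\det(z-H)$, and define the polynomial $\Pi(z_1,z_2)=\chi[z_1,z_1,z_2]\,\chi[z_1,z_2,z_2]$, where the brackets denote divided differences. Then $\Pi(E_n,E_m)=\Pi_{nm}$ and $\Pi(z,z)=(\chi''(z)/2)^2$. Apply $\Pi(-\mathrm i\partial_{t_1},-\mathrm i\partial_{t_2})$ to (5) and set $t_1=-t_2=t$. The result is

$$\sum_{n\ne m}\frac{\sin t(E_n-E_m)}{E_n-E_m}=\sum_{j=0}^{2N-3}t^j\int_{\mathcal O}Q_j(H,Y)\,e^{\mathrm it\operatorname{Tr}HY}\,dY .\tag{6}$$

Here $\mathcal O$ is the manifold of matrices $Y=uu^*-vv^*$, and $dY$ is its invariant probability measure. The $Q_j$ are polynomials, since $a_1-a_2=\operatorname{Tr}HY$ and $a_1+a_2=\operatorname{Tr}HY^2$. The highest one is $c_N\Pi(a_1,a_2)$, so that

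$$Q_{2N-3}=c_ND^2+(\operatorname{Tr}HY)\,\tilde Q,\qquad D(H,Y)=\tfrac12\chi''\big(\tfrac12\operatorname{Tr}HY^2\big),\qquad c_N=\frac{2}{(N-1)!(N-2)!},\tag{7}$$

with $\tilde Q$ a polynomial.

For $H\in L$ one has $\operatorname{Tr}HY=\operatorname{Tr}H(PY)$. Averaging (6) therefore yields

$$I(t)=\sum_j t^j\int_{\mathcal O}F_j(Y,tPY)\,dY,\qquad F_j(Y,\xi)=\int_L\rho\,Q_j\,e^{\mathrm i\operatorname{Tr}H\xi}\,dH .\tag{8}$$

Each $F_j$ is a combination of derivatives of the characteristic function of $H$. If $G$ is complete, then $\|tPY\|=\sqrt2\,t$ for every $Y$, and (A) follows. Otherwise $PY$ vanishes somewhere on $\mathcal O$, and its zeros produce the tail.

### 2.3 Incomplete graphs

We first show that (8) has an asymptotic expansion, by the standard argument of [14]. By Hironaka's theorem there is a proper analytic change of variables on $\mathcal O$, invertible outside null sets, with the following local form: $PY=s^\mu e(s)$, where $s^\mu$ is a monomial and $e(s)\neq0$, and the Jacobian is a monomial $s^{\mu'}$ times a nonvanishing function.

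Each integral in (8) thus becomes a finite sum of integrals $\int\Psi(ts^\mu,s)s^{\mu'}ds$ over an orthant. Here $\Psi$ is Schwartz in its first argument and smooth and compactly supported in $s$. The Mellin transform in $t$ is $\int s^{\mu'-z\mu}\tilde\Psi(z,s)\,ds$, where $\tilde\Psi$ and its $s$ derivatives are holomorphic for $\operatorname{Re}z>0$ and decay rapidly on vertical strips. Integration by parts in $s$ continues this transform meromorphically. Shifting the inversion contour gives

$$I(t)\sim\sum_{\gamma,j}\mathcal T_{\gamma j}(\rho)\,t^{-\gamma}(\ln t)^j .\tag{9}$$

The exponents $\gamma$ are bounded below and have a common denominator, $j$ is bounded, and the $\mathcal T_{\gamma j}$ are tempered distributions. The derivative $I'(t)$ is also of the form (8), so (9) may be differentiated term by term.

To prove (B) it suffices to find one density with $I(t)\sim c\,t^{-2\kappa}$ and $c>0$. Indeed, the leading nonzero distribution in (9) then has $\gamma\le2\kappa$. Its convolution with a Gaussian is real analytic and not identically zero, and this is the function $a$.

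Let $T$ be a separator of size $\kappa$, and let $A,B$ be two components of $G-T$. Minimality gives $\partial A=\partial B=T$. Choose $M\in L$ consisting of blocks $M_A$, $M_B$ and an invertible diagonal block on the remaining vertices. We require that $M_A$ and $M_B$ each have a simple zero eigenvalue whose eigenvector has no zero component, and that the nonzero eigenvalues of $M$ be simple. By the Perron–Frobenius theorem such blocks are obtained from generic real matrices with negative couplings by subtracting the lowest eigenvalue.

Let $\rho$ be supported in a small neighborhood of $M$, with $\rho(M)>0$. All spacings other than that of the two small eigenvalues are bounded away from zero there. They are homogeneous in $H$, so integration by parts along rays shows that they contribute less than any power of $1/t$.

For $H$ near $M$, let $\lambda_A,\lambda_B$ be the small eigenvalues of the blocks $H_{AA},H_{BB}$, with smoothly chosen unit eigenvectors $x,y$. Put $w_A=H_{TA}x$ and $w_B=H_{TB}y$, both in $\mathbb C^\kappa$. Project $x,y$ onto the spectral subspace of the two small eigenvalues of $H$ and orthonormalize them. In this basis $H$ is a smooth $2\times2$ matrix $h=h_0+\mathbf h\cdot\boldsymbol\sigma$. At $M$ we have $dh_3=d(\lambda_A-\lambda_B)/2$, so $h_3,w_A,w_B$ are part of a coordinate system on $L$.

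If $w_A=0$ then $x$ is an exact eigenvector of $H$ and $h_{12}=0$. The same holds for $w_B$ and $y$. Hence $h_{12}$ is a real bilinear form in $w_A,w_B$ with smooth coefficients. By second order perturbation theory this form equals $-w_A^*M_{TT}^{-1}w_B$ at $M$.

The phase $\mathbf n\cdot\mathbf h$ of (4) is therefore stationary in $(\mathbf n,H)$ exactly on the manifold $n_3=h_3=0$, $w_A=w_B=0$, where it vanishes. Its normal Hessian pairs $n_3$ with $h_3$ and $w_A$ with $w_B$. It is nondegenerate, of size $4\kappa+2$ and of signature zero. Stationary phase gives $I(t)\sim c\,t\cdot t^{-2\kappa-1}$ with $c>0$, which proves (B).

## 3 The long time behavior for tame graphs

In this section $G$ is tame and $\rho>0$. Put

$$\mathcal V(t)=t^{-(2N-3+2\kappa)}(\ln t)^d,\qquad F(Y,\xi)=\int_L\rho\,D^2e^{\mathrm i\operatorname{Tr}H\xi}\,dH .$$

The term containing $\tilde Q$ in (7) carries a factor $PY$, which gains one power of $t$. Hence, for every $k$,

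$$I(t)=c_Nt^{2N-3}\int_{\mathcal O}F(Y,tPY)\,dY+O\Big(t^{2N-4}\int_{\mathcal O}(1+t\|PY\|)^{-k}dY\Big).\tag{10}$$

We shall show that the last integral is $O(\mathcal V)$ for large $k$, and that the first is bounded below by a positive multiple of $\mathcal V$. Then $I(t)$ lies between two positive multiples of $t^{-2\kappa}(\ln t)^d$, and the expansion (9) gives (C).

### 3.1 Coordinates

For $p\ne q$ let $\Delta_{pq}=|Y_{pq}|^2-Y_{pp}Y_{qq}=|u_pv_q-u_qv_p|^2$. These numbers sum to $2$ over ordered pairs. Normalizing the functions $\max(\Delta_{pq}-N^{-2},0)$ therefore gives a continuous partition of unity $\psi_{pq}$ on $\mathcal O$.

Suppose that $\psi_{pq}(Y)>0$ and that $\|PY\|$ is small. Then $|Y_{pq}|$ is bounded below, so $p$ and $q$ are not adjacent. One can write uniquely

$$Y=\zeta(xy^*+yx^*)+\alpha xx^*+\beta yy^*,\qquad x_p=1,\quad x_q=y_p=0,\quad y_q=e^{\mathrm i\varphi},\quad\zeta>0 .\tag{11}$$

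Here $\alpha=Y_{pp}$ and $\beta=Y_{qq}$, and Cramer's rule gives $|x_i|,|y_i|\le N$. The nonzero eigenvalues of $Y$ are $\pm1$, which means

$$\alpha|x|^2+\beta|y|^2+\zeta\operatorname{Tr}(xy^*+yx^*)=0,\qquad(\zeta^2-\alpha\beta)(|x|^2|y|^2-|x^*y|^2)=1 .\tag{12}$$

For small $\alpha$ these equations determine $\beta$ and $\zeta$ smoothly. Thus $\alpha$, $\varphi$ and the $x_i,y_i$ with $i\ne p,q$ are coordinates, in which $dY$ has a smooth positive density $J$. Finally, $|\alpha|+\|P(xy^*+yx^*)\|\le C\|PY\|$.

### 3.2 The upper bound

For $\epsilon=2^{-n}$ we estimate the volume of

$$\Omega_\epsilon=\{|x_i|,|y_i|\le N,\ \ |\alpha|\le\epsilon,\ \ \|P(xy^*+yx^*)\|\le\epsilon\}.$$

Divide it into *cells* according to the increasing sequence of sets

$$A_s=\{i:|x_i|>2^{-s}\},\qquad s=1,\dots,n .$$

Each $A_s$ contains $p$. The $(j,q)$ element shows that $|x_j|\le\epsilon$ for every neighbor $j$ of $q$, so $q\notin\bar A_s$. We claim that

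$$\operatorname{vol}(\text{cell})\le C\prod_{s=1}^n2^{-(2N-3+\omega_q(A_s))}.\tag{13}$$

To prove this we count the factors of $1/2$ contributed by each level $s$, writing $A=A_s$. The variable $\alpha$ contributes $1$, and $x$ contributes $2(N-1-|A|)$.

Now fix $x$. Put $r_i=\max(|x_i|,\epsilon)$, and for $i\neq q$ write $y_i=e^{\mathrm i\arg x_i}(f_i+\mathrm ig_i)$ with $f_i,g_i$ real. For equal or adjacent $i,j\neq q$ the constraints imply

$$|r_if_j+r_jf_i|\le C\epsilon,\qquad|r_ig_j-r_jg_i|\le C\epsilon .\tag{14}$$

Let $r_i^*$ be the maximum of $r$ over $i$ and its neighbors, attained at $j$. The first inequality, used for $(j,j)$ and $(i,j)$, gives

$$|f_i|\le C\epsilon/r_i^* .\tag{15}$$

This supplies one factor of $1/2$ for each level with $i\in\bar A_s$. Since $f_p=0$ is not a variable, $f$ contributes $|A|+|\partial A|-1$.

For $g$ we construct a spanning forest of $G-q$. Order its vertices so that $p$ comes first and each $A_s$ is an initial segment. Insert them in this order, joining each new vertex to every adjacent component of earlier vertices through its earliest neighbor in that component. Root each tree at its earliest vertex.

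By (14), given $g$ at the parent $j$ of $i$, the variable $g_i$ lies in an interval of length $C\epsilon/r_j$. Integrating from the leaves, $g$ contributes the number of vertices whose parent lies in $A$. The forest spans each component of $A$, so $|A|-c(A)$ of these vertices lie in $A$. The number lying outside $A$ has two lower bounds.

* Every vertex of $\partial A$ has a forest edge to $A$. At most $c(A)-1$ such edges have their child in $A$, one for each component of $A$ without a root. The number is thus at least $\eta(A)$.
* A component of $G-A-q$ that meets $\partial A$ lies in a tree rooted in $A$. A path to the root leaves this component through a vertex whose parent is in $A$. The number is thus at least $c_q(A)$.

The four contributions add up to at least $2N-3+\omega_q(A)$, which proves (13).

Suppose that exactly $n'$ of the levels are not fragments. By tameness, the right side of (13) is at most $C\epsilon^{2N-3+2\kappa}2^{-n'}$. At most $d+1$ distinct fragments occur, and the multiplicities of all the sets sum to $n$. There are therefore at most $C(n'+1)^Nn^d$ such cells. Summing over $n'$,

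$$\operatorname{vol}\Omega_\epsilon\le C\epsilon^{2N-3+2\kappa}n^d .\tag{16}$$

A dyadic decomposition in $\|PY\|$ now gives, for large $k$,

$$\int_{\mathcal O}(1+t\|PY\|)^{-k}dY\le C\,\mathcal V(t).\tag{17}$$

### 3.3 The sign and size of the leading term

The function $F$ oscillates, but it is the Fourier transform of a nonnegative function. Its integral over any linear subspace is therefore nonnegative. We show that in the dominant cells $tPY$ sweeps out such subspaces.

*Truncation.* Choose a smooth $\vartheta$ on $L$, supported in the unit ball, with $\vartheta(0)=1$ and nonnegative Fourier transform. Then $F_R(Y,\xi)=F(Y,\xi)\vartheta(\xi/R)$ is the Fourier transform of a function $\rho_R(H,Y)\ge0$, which tends uniformly to $\rho D^2$ as $R\to\infty$. By (17), replacing $F$ by $F_R$ changes the first integral in (10) by at most $C\mathcal V/R$. In each chart the new integrand is supported in $\Omega_\epsilon$, with $\epsilon=2^{-n}$ of order $R/t$.

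*The dominant cells.* Fix $n_0$. Call a cell *regular* if $n'\le n_0$ and if $d+1$ fragments $A^0\subset\dots\subset A^d$ occur in it, each at least $\sqrt n$ times. By the count leading to (16), the other cells have total volume at most $C_R(2^{-n_0/2}+o(1))\mathcal V$.

In a regular cell put $A=A^d$, $T=\partial A$ and $B=V\setminus\bar A$. Every component of $G-T$ has boundary $T$, by minimality. The set $B$ is connected. Otherwise, adding to $A$ a component of $B$ not containing $q$ would give a disconnected set with $\omega_q\le2\kappa-1$.

Outside $A$ we have $|x_j|\le2^{n_0}\epsilon$. For $j\in B\setminus\{q\}$ the range allowed in (15) is therefore at least of order $2^{-n_0}$. Consequently the points with $|y_j|<\delta$ for some $j\in B$ have total volume at most $C_R2^{n_0}\delta\,\mathcal V$, and we discard them.

Call $A^0$ and the differences $A^l\setminus A^{l-1}$ *layers*. If $\delta\le2^{-n_0-1}/N$ and $t$ is large, the variables $x_A,y_B$ of the remaining points lie in the set $\mathcal S$ defined by the following conditions:

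* $\ln t/t\le|x_i|\le N$ on $A$, and $\delta\le|y_j|\le N$ on $B$;
* $|x_j|\ge\delta|x_i|$ if $i$ and $j$ are in the same layer;
* $|x_j|\le|x_i|/\ln t$ if $j$ is in a later layer than $i$.

*Linearization.* Write $x=x^0+x'$ and $y=y^0+y'$, where $x^0$ and $y^0$ are the restrictions to $A$ and $B$. For $i\in\bar A$ let $\sigma_i$ be the maximum of $|x^0|$ over $i$ and its neighbors. We collect the coordinates other than $x^0,y^0$ in the vector

$$z=\big(t\alpha,\ (tx_j)_{j\notin A\cup\{q\}},\ (t\sigma_iy_i)_{i\in\bar A\setminus\{p\}}\big),$$

which has real dimension $2N-3+2\kappa$.

On $\mathcal S$ the following implication holds:

$$|x^0_i\bar y'_j+y'_i\bar x^0_j|\le\varepsilon\ \text{ for all } i\in A,\ j\in\overline{\{i\}}\quad\Longrightarrow\quad\sigma_i|y'_i|\le C_\delta\,\varepsilon\ \text{ for all } i\in\bar A .\tag{18}$$

Indeed, each $A^l$ is connected, so any $i\in A$ is joined to $p$ by a path in $A$ on which $|x|\ge\delta|x_i|$. Along each edge of this path $|y'/x|$ changes by at most $\varepsilon/(\delta|x_i|)^2$. Since $y'_p=0$, we get $|x_iy'_i|\le N\varepsilon/\delta^2$. For general $i\in\bar A$, if $\sigma_i$ is attained at $j$, then $\sigma_i|y'_i|\le\varepsilon+|x_jy'_j|$. This proves (18). The same argument, with $y^0,x',B,q$ in place of $x^0,y',A,p$, bounds $x'$ on $\bar B=V\setminus A$.

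The retained points satisfy the hypothesis of (18) with $\varepsilon=C2^{n_0}\epsilon$. They therefore lie in a box $\mathcal S\times\{|z|\le R'\}$, with $R'$ depending on $R,n_0,\delta$ but not on $t$. For large $t$, the boxes of different chains in one chart are disjoint, because the moduli $|x_i|$ determine the layers.

On a box, $|x'|=O(1/t)$ and $|y'|=O(1/\ln t)$. Hence $Y=Y^0+o(1)$ uniformly, where

$$Y^0=\zeta_0(x^0y^{0*}+y^0x^{0*}),\qquad\zeta_0=\frac1{|x^0||y^0|},\qquad PY^0=0 .$$

Since $t|x'||y'|\to0$, equations (11) and (12) give $tPY=\Lambda z+o(1)$ uniformly, with the real linear map

$$\Lambda z=tP\big[\zeta_0(x^0y'^*+x'y^{0*}+\text{h.c.})+\alpha\,x^0x^{0*}+\beta'y^0y^{0*}\big].\tag{19}$$

Here $\beta'$ is chosen to make the trace vanish. By the definition of $\sigma_i$, the norm of $\Lambda$ is bounded by a constant depending only on $N$. Conversely, the $(p,p)$ and $(q,q)$ elements of $\Lambda z$ are $t\alpha$ and $t\beta'$, so (18) and its counterpart for $x'$ give $|z|\le C_\delta\|\Lambda z\|$. After enlarging $R'$, the box contains the whole support of $z\mapsto F_R(Y^0,\Lambda z)$.

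The change of variables to $z$ produces on $\mathcal S$ the measure

$$dm=\prod_{i\in\bar A\setminus\{p\}}\sigma_i^{-2}\ dx^0dy^0 ,$$

where $dy^0$ includes $d\varphi$. All the $A^l$ have boundaries of the same size, so $|\bar A^l\setminus\bar A^{l-1}|=|A^l\setminus A^{l-1}|$. Thus $dm$ is invariant under rescaling $x$ on any one of the layers $1,\dots,d$. For fixed $\delta$ it follows that $m(\mathcal S)$ is of order $(\ln t)^d$. Collecting the estimates,

$$\int_{\mathcal O}F(Y,tPY)\,dY=t^{-(2N-3+2\kappa)}\sum\int_{\mathcal S}(\psi_{pq}J)(Y^0)\Big[\int F_R(Y^0,\Lambda z)\,dz\Big]dm+\mathcal R ,\tag{20}$$

where the sum is over charts and chains, and

$$\limsup_{t\to\infty}|\mathcal R|/\mathcal V\le C/R+C_R\,(2^{-n_0/2}+2^{n_0}\delta).\tag{21}$$

*Positivity.* Let $\mathcal E\subset L$ be the range of $\Lambda$. By Fourier inversion,

$$\int F_R(Y^0,\Lambda z)\,dz=\frac{(2\pi)^{\dim\mathcal E}}{\sqrt{\det\Lambda^T\Lambda}}\int_{\mathcal E^\perp}\rho_R(H,Y^0)\,dH\ \ge\ 0 .\tag{22}$$

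It is therefore enough to bound one part of one term of (20) from below. Choose a chain of $d+1$ fragments, $p\in A^0$ and $q\in B$. Restrict $|x_i|$ on $A^0$ and $|y_j|$ on $B$ to $[1/2,1]$, and require all ratios within a layer to be at least $1/2$. This part of $\mathcal S$ has measure at least $c_0(\ln t)^d$, with $c_0>0$ independent of $R,n_0,\delta$. On it $\Delta_{pq}(Y^0)=\zeta_0^2\ge4/N^2$, so $\psi_{pq}J$ is bounded below.

Take a spanning tree of $A$, rooted at $p$, that restricts to a spanning tree of each $A^l$. If $\pi(i)$ is the parent of $i$, then $|x_i|\le2|x_{\pi(i)}|$. Define a matrix $S$ on $\mathbb C^A$ by

$$(Sw)_p=0,\qquad(Sw)_i=w_i-\frac{x_i}{x_{\pi(i)}}\,w_{\pi(i)}\quad(i\ne p).$$

The matrix $M_A=S^*S$ is bounded and nonnegative, is supported on the diagonal and the tree edges, and annihilates $x^0$. Its principal minor with $p$ deleted equals $1$. Construct $M_B$ in the same way from $y^0$ and $q$, and put $M=M_A\oplus\mathbb 1_T\oplus M_B\in L$.

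Since $Mx^0=My^0=0$, equation (19) shows that $M\in\mathcal E^\perp$. Moreover, $|D(M,Y^0)|$ is the sum of the principal minors of $M$ of size $N-2$, so it is at least $1$. Because $\rho>0$, the function $\rho_R(\cdot,Y^0)$ is bounded below on a ball of fixed radius about $M$, uniformly for large $R$. Hence (22) is bounded below on this part of $\mathcal S$.

The main term of (20) is thus at least $c_1\mathcal V$, with $c_1>0$ independent of $R,n_0,\delta$. Choosing first $R$ large, then $n_0$ large and then $\delta$ small makes the right side of (21) less than $c_1/2$. This completes the proof of (C).

## 4 Band matrices and lattices

### 4.1 Band matrices

Let $i\ne j$ be adjacent when $|i-j|\le b$, where $1\le b\le N-2$. If $q\notin\bar A$, each component of $A$ is followed, in the direction of $q$, by $b$ consecutive boundary vertices. These blocks are disjoint, so $|\partial A|\ge b\,c(A)$. It follows that $\kappa=b$ and that the fragments are the initial and final segments of length at most $N-b-1$. Hence $d=N-b-2$.

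For disconnected $A$ and $b\geq2$ we have $\eta(A)\ge2b-1>b$. For $b=1$ we have $\eta(A)\ge1$ and $c_q(A)\ge c(A)\ge2$. In both cases $\omega_q(A)>2b$, so the graph is tame.

For $\rho\propto e^{-\operatorname{Tr}H^2/2}$ the coefficient can be read from (20), since (21) can be made arbitrarily small. Only $(p,q)=(1,N)$ and $(N,1)$ occur. They contribute equally, with $\psi_{pq}\to1/2$. For the first, $x^0\to e_1$ and $y^0=e^{\mathrm i\varphi}e_N$, and

$$dm=d\varphi\prod_{j=2}^{d+1}\frac{d^2x_j}{|x_j|^2},\qquad m(\mathcal S)\sim2\pi\,\frac{(2\pi\ln t)^d}{d!},\qquad J\to\frac{(N-1)!\,(N-2)!}{\pi^{2N-4}}\cdot\frac1{4\pi}.$$

The two factors of $J$ are the invariant density of the Grassmannian of planes at the origin of its chart and the uniform density on $S^2$.

In the limit, the real component of $z$ multiplies $H_{11}-H_{NN}$ in $\operatorname{Tr}H\Lambda z$. Its $N+b-2$ complex components multiply the couplings $H_e$ in the first row, the last row and the outermost diagonal. Integration over $z$ gives $2\pi\delta(H_{11}-H_{NN})\prod_e\pi^2\delta^2(H_e)$. On the support of these delta functions $D=\det(E-H')$, where $E=H_{11}$ and $H'$ is the interior block. Each $H_e$ has density $1/\pi$ at the origin, and one obtains

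$$I(t)\sim\frac{(2\ln t)^{N-b-2}}{(N-b-2)!\;t^{2b}}\int_{-\infty}^{\infty}e^{-E^2}\big\langle\det(E-H')^2\big\rangle\,dE .\tag{23}$$

Here $H'$ is a Gaussian band matrix with the same normalization, of size $N-2$ and half-width $b-1$.

For tridiagonal matrices the average in (23) is $(1+E^2)^{N-2}$, so $N=3$ gives $I(t)\sim3\sqrt\pi/(2t^2)$. The case $b=N-2$ is the GUE with a single coupling removed. Its tail is a multiple of $t^{-2(N-2)}$, equal to $15\sqrt\pi/(4t^4)$ for $N=4$.

### 4.2 Periodic lattices

Let $G$ be the nearest neighbor torus $\mathbb Z_\ell^\nu$, with $\nu\ge2$, degree $k=2\nu$ and side $\ell\ge k(k+1)$.

First, every finite $A'\subset\mathbb Z^\nu$ with at least two sites satisfies

$$|\partial A'|\ge c(A')+k .\tag{24}$$

To see this, choose a coordinate direction in which at least two lines meet $A'$. A line containing $r$ runs of $A'$ contains at least $r+1$ boundary sites, and there are at least $c(A')$ runs in all. At least $k-2$ further lines are adjacent to these lines, and each contains a boundary site.

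Let $q\notin\bar A$, and suppose first that $|\partial A|<\ell$. In each direction some coordinate hyperplane avoids $\partial A$, and these hyperplanes lie in one component of $G-\partial A$. The union $A'$ of the other components lifts to $\mathbb Z^\nu$ together with its boundary. It satisfies $\partial A'\subset\partial A$ and $c(A')\ge c(A)$.

By (24), either $A'$ is a single site or $|\partial A|\ge c(A)+k$. Hence $\kappa=k$, and the fragments are the single sites and the sets $V\setminus\overline{\{q\}}$, so $d=1$. For disconnected $A$ we also get $\eta(A)>k$, as tameness requires.

It remains to consider $|\partial A|\ge\ell$ with $\eta(A)\le k$. At least $k\,c(A)$ edges leave $A$. Therefore $\eta(A)\ge1$, and at most $k(|\partial A|-c(A))\le k(k-1)$ sites of $\partial A$ have a neighbor outside $A$. The others are isolated in $G-A$, so $c_q(A)\ge2k$ and $\omega_q(A)>2k$.

The torus is thus tame. For on-site energies and complex hopping amplitudes with any strictly positive Schwartz joint density,

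$$I(t)\sim c_\rho\,t^{-4\nu}\ln t,\qquad c_\rho>0 .\tag{25}$$

## 5 Summary and Discussion

The friction integral of a unitary-class system was expressed, in Eq. (8), as an integral over the matrices with nonzero eigenvalues $\pm t$. This extends Kirchhoff's formula for waves in three dimensions. For full matrices the integration surface moves off to infinity, and the friction switches off for every Schwartz density, invariant or not.

If a coupling is missing, the surface meets the directions in which the characteristic function does not decay. These directions correspond to degenerate states on opposite sides of a separator, each vanishing on it. Such states mix only in second order, so the crossing is not transverse in the sense of Arnold and Colin de Verdière [15]. For tame graphs the smallest separators fix the exponent $2\kappa$, and each additional member of a longest nested chain of fragments supplies one logarithm.

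Tameness cannot simply be dropped from (C). For the star with three leaves, $\kappa=1$, and the two middle eigenvalues interlace the three leaf energies. Their spacing is less than $s$ with probability at least $cs^2$ for small $s$. Therefore

$$\int_0^\infty e^{-\Gamma t}I(t)\,dt=\Big\langle\sum_{n\ne m}\frac1{\Gamma^2+(E_n-E_m)^2}\Big\rangle\longrightarrow\infty\qquad(\Gamma\to0),$$

which is incompatible with (3). For graphs that are not tame we have proved only (B), and their exponent remains to be determined.

The results concern the first adiabatic correction, with $t\to\infty$ at fixed $N$. They give no estimate, uniform in $N$, of the time at which the tail takes over, and they do not conflict with GUE universality when $N\to\infty$ is taken first. A force that is itself confined to the graph has matrix elements correlated with the spacings, and that case is not covered here.
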